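# Time-space trade-offs for over-place matrix-vector products over infinite fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accumulation $c\mathrel{+}=Ab$ needs no temporary vector, and a triangular product can even be computed *over-place*, $b\gets Ab$, at no extra cost. We ask what the over-place product costs when the $n\times n$ matrix $A$ is not triangular. We consider algebraic algorithms with $s$ extra field registers, which may modify $A$ provided that they restore it. Pointers are not charged.

In characteristic zero, the dense product requires $\Omega(n^2+(n-s)^\omega)$ operations for all $s\le n$, where $\omega$ is the exponent of matrix multiplication. Once $s$ exceeds a constant, $O(n^2+(n-s)^{\omega+\epsilon})$ operations suffice. Saving any fixed fraction of the temporary vector is thus as hard as multiplying matrices.

Still in characteristic zero, for each $s$ and each $n$ with $n/(s+1)$ large enough, we construct a sparsity pattern with at most $2n$ entries that requires $\Omega(n\log\frac{n}{s+1})$ operations. With $n+O(1)$ registers its cost is $O(n)$. This separation does not depend on the value of $\omega$.

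Finally, over any infinite field, an over-place product of cost $T$ yields a circuit of size $O((s+1)^2T)$ for the determinant of the matrix. Both lower bounds therefore hold in every characteristic when $s$ is constant.

## 1 Introduction

Fast algebraic algorithms were long thought to need large temporary storage. With read-only inputs and write-only outputs this is often a theorem [1]. Such lower bounds can be circumvented by using the output as work space [12, 17], or by borrowing memory that is already full [16].

Dumas and Grenet [10] go further and let an algorithm modify its inputs, as long as it restores them. They obtain fast accumulating products of matrices and polynomials with $O(1)$ extra field registers. Each of their algorithms is within a logarithmic factor of its unrestricted counterpart, so one may wonder whether space has any price in their model.

They also give *over-place* products, in which the result replaces an operand: by a triangular matrix, by a triangular Toeplitz matrix, and by a power series. All these linear maps are triangular. We ask whether this is an accident:

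> What does $b\gets Ab$ cost when $A$ is not triangular and there is no room for a second copy of $b$?

It is classical that $A$ can be applied over-place once it has been factored; see also [5] for fixed linear maps. Over finite fields, Cook, Ghentiyala, Mertz, Pyne and Sheffield [8] compute $b\gets Ab$ with a read-only $A$, logarithmic work space and polynomial catalytic space. They also show that some other functions cannot be computed in place, under cryptographic assumptions. The lower bounds in [10] count the additions in Strassen-like formulae. We know of no earlier result showing that overwriting $b$ changes the asymptotic cost of the product.

We obtain the following results for algebraic algorithms with $s$ extra field registers and any number of pointers.

- In characteristic zero, the dense product costs $\Omega(n^2+(n-s)^\omega)$ for $s\le n$. This is optimal up to an $\epsilon$ in the exponent once $s$ exceeds a constant (Theorem 11).
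- In characteristic zero, when $n/(s+1)$ is large enough, some patterns with at most $2n$ entries cost $\Omega(n\log\frac n{s+1})$ (Theorem 16). Hence $n^{1-\epsilon}$ extra registers do not always suffice for a linear-time sparse product.
- Over any infinite field, an over-place product with $s=O(1)$ is at least as hard as the determinant of the same matrix (Theorem 17). We also show that sparse determinants can require $\Omega(n\log n)$ operations, whatever the space (Corollary 18).

The main new tool is Lemma 6: an algorithm that is short of space must divide by something that vanishes on all sufficiently singular matrices. For dense matrices we combine it with a lower bound of Andrews [2]. For sparse matrices we combine it with Hesse's graphs [13] and the degree bound [4, 18].

The rest of this section fixes the model and recalls the classical algorithms. Section 2 gives the general technique, and Sections 3 and 4 apply it to dense and to sparse matrices. Section 5 treats arbitrary characteristic.

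### 1.1 Computational model

We use the algebraic RAM of [10] over an infinite field $\mathbb F$. Let $A(a)$ be an $n\times n$ matrix whose entries are polynomials in $a=(a_1,\dots,a_N)$. For a dense or a sparse matrix, the $a_i$ are the stored entries.

An *over-place product with $s$ extra registers* works on $N+n+s$ algebraic registers. They initially contain $(a,b,0)$, and the first $N+n$ must finally contain $(a,A(a)b)$. Any register may be overwritten in between.

An *operation* is an assignment $y\gets y'\circ y''$, where $\circ\in\{+,-,\times,/\}$ and the operands are registers or constants. A copy counts as an operation, and division by zero is forbidden. Tests and pointer computations are free. We only require that, for each size, the algorithm unrolls into a finite computation tree. Its *cost* $T$ is the largest number of operations along a path.

**Lemma 1.** *An over-place product of cost $T$ yields a straight-line program with at most $T$ operations, on the same registers, that maps the indeterminates $(a,b)$ to $(a,A(a)b)$ and never divides by the zero rational function.*

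*Proof.* There are finitely many paths and $\mathbb F$ is infinite, so some path is followed by a Zariski-dense set of inputs. Along it, the registers contain rational functions defined on that set. The divisors are nonzero there, and the results are correct there, hence identically. ∎

All our lower bounds are proved for this program. In characteristic zero, its finitely many constants generate a field that embeds in $\mathbb C$, so we may then take $\mathbb F=\mathbb C$.

**Remark 2.** Over a finite field, our lower bounds concern only algorithms that remain correct over its algebraic closure. They do not apply to methods that, for instance, encode field elements in pointers.

### 1.2 Notations

For a polynomial $f$, we let $L(f)$ be the least number of multiplications in a division-free circuit for $f$, linear combinations being free. Affine substitutions do not increase $L$. By the Baur–Strassen theorem [4], all the first partial derivatives of $f$ can be computed together with $3L(f)$ multiplications.

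We write $\underline R(q)$ for the border rank of $q\times q$ matrix multiplication. The exponent $\omega$ depends only on the characteristic, and $\underline R(q)\ge q^\omega$ [6, Ch. 15]. Logarithms are in base 2.

### 1.3 Classical algorithms

With $n+O(1)$ extra registers, one accumulates $Ab$ into a zero vector and copies it back. This takes $O(N+n)$ operations for a matrix with $N$ stored entries.

If $A$ is upper triangular, the assignments $b_i\gets\sum_{j\ge i}A_{ij}b_j$, for $i=1,\dots,n$, have the same cost and need only $O(1)$ registers. Neither algorithm uses a division.

## 2 Divisions forced by a lack of space

In this section $\mathbb F=\mathbb C$. When $A(a)$ is singular, the product erases the kernel directions of $b$. Since registers are overwritten one at a time, at some moment exactly one direction has been erased. We show that this first erasure is governed by only $s+1$ equations. The next definition measures how many equations are really needed.

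**Definition 3.** Let $A$ be a square matrix of rational functions, defined and singular at a point $a$. Its *spread* at $a$ is
$$\rho_A(a)=\min_{0\ne v\in\ker A(a)}\ \dim\frac{\operatorname{span}_i\{\partial_iA(a)\,v\}+\operatorname{im}A(a)}{\operatorname{im}A(a)},$$
where $\partial_i=\partial/\partial a_i$.

**Example 4.** For the dense matrix, the vectors $\partial_iA(a)v$ span $\mathbb C^n$. The spread is therefore the corank of $A(a)$.

For the upper triangular matrix, let $j$ be the first index with $A_{jj}=0$. There is a kernel vector supported on $\{1,\dots,j\}$, and the image contains $e_1,\dots,e_{j-1}$. The spread is therefore $1$, whatever the corank.

**Lemma 5.** *If $S$ is the Schur complement in $A$ of a block that is invertible at $a$, then $\rho_A(a)=\rho_S(a)$.*

*Proof.* Block elimination gives $UAW=\operatorname{diag}(I,S)$, with $U$ and $W$ defined and invertible at $a$. If $AWv=0$ at $a$, then $\partial_i(UAW)v\equiv U(\partial_iA)Wv$ modulo the image of $UAW$. So $A$ and $UAW$ have the same spread. An identity block changes neither the kernel nor the cokernel. ∎

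**Lemma 6.** *Suppose that the program of Lemma 1 runs on $p=(a,b)$ without dividing by zero, and that $A(a)$ is singular. Then $\rho_A(a)\le s+1$.*

*Proof.* Let $\nu=N+n$, and let $\mathcal O$ be the ring of rational functions defined at $p$. Append $s$ operations that set the extra registers to zero. Let $J_t\in\mathcal O^{(\nu+s)\times\nu}$ be the Jacobian matrix of the register contents after $t$ operations. The last of these matrices consists of $s$ zero rows and of
$$J=\begin{bmatrix}I_N&0\\ *&A\end{bmatrix}.$$

By the chain rule, an operation replaces one row by an $\mathcal O$-linear combination of the current rows. Hence, for each $t$, we have $J=\Lambda J_t$ for some matrix $\Lambda$ over $\mathcal O$. Also, the rank of $J_t(p)$ drops by at most one at each step. It starts at $\nu$ and ends below $\nu$, so we can fix $t$ such that it equals $\nu-1$.

Choose $\nu-1$ rows of $J_t$ that are independent at $p$, and let $w\in\mathcal O^\nu$ be the vector of their signed maximal minors. Then $w(p)\ne0$, and the chosen rows annihilate $w$ identically. The other $s+1$ entries $g_1,\dots,g_{s+1}$ of $J_tw$ vanish at $p$, because $J_t(p)$ has rank $\nu-1$. If $\Lambda_1,\dots,\Lambda_{s+1}$ are the corresponding columns of $\Lambda$, then
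$$Jw=\sum_{j=1}^{s+1}g_j\Lambda_j. \tag{1}$$

Evaluating (1) at $p$ shows that $w(p)=(0,v)$ with $0\ne v\in\ker A(a)$. Differentiating (1) at $p$ gives
$$\begin{bmatrix}0\\ \partial_iA(a)\,v\end{bmatrix}+J(p)\,\partial_iw(p)=\sum_{j=1}^{s+1}\partial_ig_j(p)\,\Lambda_j(p).$$
So the vectors $(0,\partial_iA(a)v)$ span at most $s+1$ dimensions modulo $\operatorname{im}J(p)$. Finally, $(0,y)\in\operatorname{im}J(p)$ if and only if $y\in\operatorname{im}A(a)$. ∎

**Theorem 7.** *In characteristic zero, suppose that $b\gets A(a)b$ has cost $T$ with $s$ extra registers. Then there is a nonzero $f\in\mathbb C[a]$ with $L(f)\le 3T$ that vanishes wherever $A(a)$ is singular with spread at least $s+2$.*

*Proof.* Represent each value of the program by a pair of polynomials (numerator, denominator), starting with denominators $1$. A sum or a difference takes three multiplications, and a product or a quotient takes two. With one more multiplication per division, we also obtain the product $F(a,b)\neq0$ of the numerators of all the divisors.

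If $F(p)\ne0$, then by induction no denominator and no divisor vanishes at $p$. By Lemma 6, $F(a,b)=0$ whenever $\rho_A(a)\ge s+2$. Take $f(a)=F(a,b_0)$ for a constant vector $b_0$ such that $f\ne0$. ∎

## 3 Over-place dense product

### 3.1 An algorithm for any amount of space

Fix $\epsilon>0$. We use the routines of [10, §3.3], applied to a bilinear formula of exponent at most $\omega+\epsilon$. In dimension at most $k$, they compute accumulating products, over-place triangular products and an over-place PLUQ factorization. They use $O(k^{\omega+\epsilon})$ operations, $O(k)$ pointers and a constant number $s_0$ of extra algebraic registers.

Algorithm 8 is the classical factorization method, applied only to the part of the result that does not fit in the extra space.

**Algorithm 8.** Over-place dense product.

**Require:** $A\in\mathbb F^{n\times n}$, $b\in\mathbb F^n$, and $s$ extra registers, $s_0\le s\le n$.
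**Result:** $b\gets Ab$.

1. Let $k=n-s+s_0$. Split $A$ and $b$ so that $A_{11}$ is $k\times k$ and $b_1$ has length $k$.
2. $t\gets A_{21}b_1+A_{22}b_2$. *(uses $s-s_0$ registers)*
3. Factor $A_{11}=P\begin{bmatrix}L_1\\L_2\end{bmatrix}\begin{bmatrix}U_1&U_2\end{bmatrix}Q$ over-place.
4. $b_1\gets Qb_1$. Split $b_1=(b',b'')$, with $b'$ of length $\operatorname{rank}A_{11}$.
5. $b'\gets U_1b'$; $\ b'\mathrel{+}=U_2b''$; $\ b''\gets L_2b'$; $\ b'\gets L_1b'$; $\ b_1\gets Pb_1$.
6. Multiply the factors back into $A_{11}$. *(undo 3)*
7. $b_1\mathrel{+}=A_{12}b_2$; $\ b_2\gets t$.

**Proposition 9.** *Over any field, Algorithm 8 is correct and uses $O(n^2+(n-s)^{\omega+\epsilon})$ operations and $O(n)$ pointers.*

*Proof.* Lines 4 and 5 compute $b_1\gets A_{11}b_1$, so the result is $Ab$. All lines except 3 and 6 cost $O(n^2)$.

For line 6, accumulate $L_2U_2$ into the bottom right block, which is zero. Then perform $U_2\gets L_1U_2$ and $L_2\gets L_2U_1$, form $L_1U_1$ over-place, and apply the permutations.

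To form $L_1U_1$, split it in halves. Treat the bottom right quarter recursively, perform the same three block updates, and treat the top left quarter recursively. The cost satisfies $C(k)\le2C(k/2)+O(k^{\omega+\epsilon})$. So lines 3 and 6 both cost $O(k^{\omega+\epsilon})$. ∎

### 3.2 A matching lower bound

Up to its constants, the next proposition is due to Andrews [2], who builds on a degeneration of Andrews and Forbes [3]. We include a short version of the argument.

**Proposition 10.** *Let $3\le r\le n$. If a nonzero polynomial $f$ vanishes on all complex $n\times n$ matrices of rank less than $r$, then $L(f)\ge\frac16\underline R(\lfloor r/3\rfloor)$.*

*Proof.* Let $q=\lfloor r/3\rfloor$, and let $X,Y,Z$ be $q\times q$ matrices of indeterminates. Let $E$ be the $n\times n$ matrix with top left block
$$\begin{bmatrix}0&X&0\\0&0&Y\\Z&0&0\end{bmatrix}$$
and zeros elsewhere. For a polynomial $g$, let $\tau(g)$ be the part of $g(I+E)$ that is trilinear in $(X,Y,Z)$.

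The tensor $\tau(g)$ has rank at most $6L(g)$. Indeed, the derivatives of $g(I+E)$ with respect to $Z$, at $Z=0$, take $3L(g)$ multiplications. Each multiplication contributes at most two new rank-one forms to the span of the $(X,Y)$-bilinear parts of the computed values.

Consider the polynomials $g$ of degree at most $\deg f$ that vanish in rank less than $r$ and for which $\tau(g)$ has border rank at most $6L(f)$. They form a closed cone. It contains $f(UAW)$ for all invertible lower triangular $U$ and upper triangular $W$. By Borel's fixed point theorem, applied to the closure of this orbit in projective space, the cone contains some $g\ne0$ that these substitutions only rescale.

Let $\Delta_1,\dots,\Delta_n$ be the leading principal minors. The set where none of them vanishes is a single dense orbit, so $g$ has no zero on it. The $\Delta_i$ are irreducible, hence $g=\prod_i\Delta_i^{e_i}$ up to a scalar. As $g$ vanishes at $\operatorname{diag}(I_{r-1},0)$, we have $e_i>0$ for some $i\ge r\ge3q$. Now
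$$\Delta_i(I+E)=1+\sum_{j\le\min(q,\,i-2q)}(ZXY)_{jj}+(\text{terms of degree}>3).$$
Therefore $\tau(g)=\sum_{j\le q}c_j(ZXY)_{jj}$, with $c_j=\sum_{i\ge2q+j}e_i>0$. After rescaling the rows of $Z$, this is the matrix multiplication tensor. ∎

**Theorem 11.** *In characteristic zero, any over-place dense product with $s<n$ extra registers has cost*
$$T\ \ge\ \max\left\{\frac{n^2}2,\ \frac1{18}\Big\lfloor\frac{n-s-1}3\Big\rfloor^{\omega}\right\}.$$
*For $s_0\le s\le n$, the optimal cost is thus $\Omega(n^2+(n-s)^\omega)$ and $O(n^2+(n-s)^{\omega+\epsilon})$.*

*Proof.* Every entry of $A$ must occur as an operand, which gives the first bound for every $s$. By Example 4, the polynomial $f$ of Theorem 7 vanishes on all matrices of rank less than $r=n-s-1$. If $r\ge3$, Proposition 10 gives $3T\ge L(f)\ge\frac16\lfloor r/3\rfloor^\omega$. The upper bound is Proposition 9. ∎

For instance, the exponent of the dense product is $2$ with $n$ extra registers, and $\omega$ with $0.99n$ of them.

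## 4 Over-place sparse product

Theorem 11 gives a polynomial gap only if $\omega>2$. We now prove a gap without any such hypothesis.

A *pattern* is a directed graph, loops allowed. Its matrix has an independent variable in position $(x,y)$ for each edge $x\to y$, and zeros elsewhere. The algorithm may depend on the pattern in any way.

We first build a sparse block such that every nonzero multiple of its determinant is hard to compute. We then couple $4(s+1)$ such blocks, so that $s$ registers cannot deal with more than half of them.

### 4.1 A sparse block with many unique paths

The following graph is a variant of Hesse's construction [13]; see also [14]. Let $D\ge2^{36}$, $Q=D^3+1$ and $M=D^2Q^4$.

The graph $H$ has layers $0,\dots,2D$, each a copy of $(\mathbb Z/Q\mathbb Z)^4$. For each label $\alpha\in\{1,\dots,D\}$, the vertex $x$ of layer $\ell<2D$ has an edge to the following vertex of layer $\ell+1$:
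$$x+(\alpha,\alpha^2,0,0)\ \text{ if $\ell$ is even},\qquad x+(0,0,\alpha,\alpha^2)\ \text{ if $\ell$ is odd}.$$
A path from layer $0$ to layer $2D$ is *straight* if it uses a single label at all even steps and a single label at all odd steps. There are $2M$ edges and $M$ straight paths. Each edge lies on exactly $D$ straight paths.

**Lemma 12.** *A straight path is the only path between its endpoints. Two distinct straight paths share at most one edge.*

*Proof.* Let $\alpha$ be the even label of a straight path, and let $\alpha_1,\dots,\alpha_D$ be the even labels of a path with the same endpoints. Then $\sum\alpha_i\equiv D\alpha$ and $\sum\alpha_i^2\equiv D\alpha^2$ modulo $Q$. All these numbers lie in $[1,D^3]$, so the congruences are equalities. Hence $\sum(\alpha_i-\alpha)^2=0$. The odd labels are treated likewise.

Two straight paths with two common edges have two common vertices separated by $i\ge1$ even steps and by at least one odd step. Their even labels satisfy $i(\alpha-\tilde\alpha)\equiv0$ modulo $Q$, with $|i(\alpha-\tilde\alpha)|<Q$, so they agree. The odd labels agree for the same reason, and the paths coincide. ∎

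Let $R$ be the $M\times2M$ incidence matrix of straight paths and edges. We find a large minor of $R$ by the trace method of Chazelle and Lvov [7].

**Lemma 13.** *Some minor of $R$ has absolute value $\delta$ with $\log\delta\ge\frac1{24}M\log D$.*

*Proof.* By Lemma 12, each row of $RR^\intercal$ has diagonal entry $2D$, has $2D(D-1)$ entries equal to $1$, and is otherwise zero. Its eigenvalues $\lambda_i\ge0$ thus satisfy $\sum\lambda_i=2DM$ and $\sum\lambda_i^2\le6D^2M$.

Let $j$ be the number of eigenvalues that are at least $D$. Their sum is at least $DM$, so $j\ge M/6$ by Cauchy–Schwarz.

By Cauchy–Binet, the squares of the $j\times j$ minors of $R$ sum to the $j$th elementary symmetric function of the $\lambda_i$, which is at least $D^{M/6}$. There are at most $2^{3M}$ such minors. One of them therefore satisfies $\log\delta\ge\frac M{12}(\log D-18)\ge\frac M{24}\log D$. ∎

The *block* pattern is obtained from $H$ by adding:

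- a loop at each vertex;
- a *back edge* from the end to the start of each straight path;
- the missing edges of one directed cycle through all the vertices.

Since $H$ has at most $M$ vertices, the block has at most $5M$ edges. We denote its matrix by $B$.

**Lemma 14.** *The polynomial $\det B$ is irreducible.*

*Proof.* Each edge lies on a cycle, which loops complete into a cycle cover. So each variable occurs in $\det B$. As $\det B$ is multilinear, the factors in a factorization have disjoint sets of variables. Two variables in the same row or column never occur in a common monomial, so they belong to the same factor. Thanks to the loops and to connectivity, this puts all the variables in one factor. ∎

### 4.2 Multiples of sparse determinants

Theorem 7 gives no control on the extra factors of $f$, nor on their multiplicities. We therefore use an invariant that depends only on zero sets.

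Let $P$ be a nonconstant homogeneous polynomial in $\nu$ complex variables. A *polar system of type $j$* consists of $\nu-1-j$ homogeneous linear equations in $x$ and $j$ homogeneous linear equations in $\nabla P(x)$. Its solutions are taken in $\{x\in\mathbb P^{\nu-1}:P(x)\ne0\}$.

A generic such system has a finite number $\mu_j(P)$ of solutions, and they avoid any hypersurface fixed in advance. The $\mu_j(P)$ are the projective degrees of the gradient map. We use two known facts.

- **(a)** The numbers $\mu_j(P)$ depend only on the zero set of $P$. This is due to Dimca and Papadima [9] for $j=\nu-1$. For all $j$, see Huh [15, Theorem 9 and Remark 10].
- **(b)** If a square system of holomorphic equations has $k$ isolated solutions, then every sufficiently small perturbation of it has at least $k$ isolated solutions nearby.

**Proposition 15.** *Let $B_1,\dots,B_m$ be copies of $B$ in disjoint variables, and let $P=\prod_i\det B_i$. Every nonzero multiple $g$ of $P$ over $\mathbb C$, in these variables, satisfies $3L(g)\ge m\log\delta$.*

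*Proof.* Let $j$ be $m$ times the order of the minor of Lemma 13.

First, we show that $\mu_j(P)\ge\delta^m$. Let $z$ be one loop variable. In each block, leave free the edges that index the columns of the minor. Set the other edges of $H$ and the other loops equal to $z$, and all remaining variables to $0$. These are $\nu-1-j$ linear equations.

Each $B_i$ is now triangular with diagonal $z$. So $P\neq0$ means $z\ne0$, and we normalize $z=1$. The partial derivative $\partial P/\partial z$ is then a diagonal cofactor, equal to $1$.

Let $y_\pi$ be the variable of the back edge of a straight path $\pi$ in block $i$. Then $\partial P/\partial y_\pi$ is the entry of $B_i^{-1}$ indexed by the start and the end of $\pi$. This entry is a signed sum over the paths of $H$ between these vertices. By Lemma 12, and since $\pi$ has even length, it is the product of the free variables on $\pi$.

Impose $\partial P/\partial y_\pi=\partial P/\partial z$ for the $j$ paths that index the rows of the minors. In each block, this sets to $1$ a family of monomials whose exponent matrix has determinant $\pm\delta$. Such a system has exactly $\delta$ solutions with nonzero coordinates. Our polar system thus has $\delta^m$ isolated solutions, and (b) gives $\mu_j(P)\ge\delta^m$.

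Second, we pass to multiples; this monotonicity is known, see [11]. The top-degree homogeneous part of $g$ has the form $g^*=Ph$. By (a), $\mu_j(g^*)=\mu_j(P^eh)$ for all $e\ge1$. Where $Ph\ne0$, the gradient of $P^eh$ is proportional to
$$\frac{\nabla P}{P}+\frac1e\,\frac{\nabla h}{h}.$$
Take a generic polar system for $P$, so that its solutions satisfy $h\ne0$, and let $e$ grow. By (b), $\mu_j(g^*)\ge\mu_j(P)$.

Third, we apply Bézout's inequality, as in [4, 18]. The polynomials $g_\eta(x)=\eta^{\deg g}g(x/\eta)$ tend to $g^*$ as $\eta\to0$, and $L(g_\eta)\le L(g)$. Take a generic polar system for $g^*$, in an affine chart that contains its solutions, and replace $\nabla g^*$ by $\nabla g_\eta$. For small $\eta$, it has at least $\mu_j(g^*)$ isolated solutions by (b).

Now introduce one unknown for each multiplication in a circuit for $\nabla g_\eta$. This gives an isomorphic solution set, defined by linear equations and at most $3L(g)$ quadratic ones. Hence $2^{3L(g)}\ge\mu_j(g^*)\ge\delta^m$. ∎

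### 4.3 Coupling the blocks

An *$m$-superconcentrator* is an acyclic graph with $m$ inputs and $m$ outputs, in which any $j$ inputs can be joined to any $j$ outputs by $j$ vertex-disjoint paths. Such graphs exist with $O(m)$ vertices and edges [19].

Let $k=s+1$ and $m=4k$. The *coupled pattern* consists of:

- $m$ blocks $B_1,\dots,B_m$, with a distinguished vertex $\beta_i$ in each;
- two $m$-superconcentrators $C$ and $C'$, with a loop added at each vertex;
- $k$ vertices $\zeta_1,\dots,\zeta_k$ without loops;
- for $i\le m$, edges from $\beta_i$ to the $i$th input of $C$ and from the $i$th output of $C'$ to $\beta_i$;
- for $j\le k$, edges from the $j$th output of $C$ to $\zeta_j$ and from $\zeta_j$ to the $j$th input of $C'$.

For large $D$, it has at most $20kM+O(k)\le21kM$ edges, and no more vertices than edges. We may pad it with isolated vertices, each carrying a loop.

**Theorem 16.** *There are constants $c,c_0>0$ with the following property. For all $s\ge0$ and $n\ge c_0(s+1)$, there is an $n\times n$ pattern with at most $2n$ entries whose over-place product with $s$ extra registers costs, in characteristic zero,*
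$$T\ \ge\ c\,n\log\frac n{s+1}.$$

*Proof.* Take the largest $D$ such that $21kM\le n$, and pad the coupled pattern to dimension $n$. It has at most $2n$ entries. As $M=\Theta(D^{14})$, we have $kM=\Theta(n)$ and $\log D=\Theta(\log(n/k))$.

First, we compute a Schur complement. Let $B_i'$ be $B_i$ without the row and the column of $\beta_i$. Eliminating all vertices other than the $\beta_i$ and the $\zeta_j$ leaves
$$S=\begin{bmatrix}\operatorname{diag}(u_1,\dots,u_m)&G\\ G'&0\end{bmatrix},\qquad u_i=\frac{\det B_i}{\det B_i'},$$
where $G$ is $m\times k$ and $G'$ is $k\times m$. Neither $G$ nor $G'$ involves the variables of the blocks.

All $k\times k$ minors of $G$ and $G'$ are nonzero rational functions. To see this for a given minor, set to $1$ the loops, the connecting edges and the edges of $k$ suitable disjoint paths, and set the other edges to $0$. The submatrix becomes a signed permutation matrix.

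Second, we bound the spread. For $I\subseteq\{1,\dots,m\}$, let
$$V_I=\{a:\ \det B_i=0\text{ for all }i\in I\}.$$
By Lemma 14, $V_I$ is a product of irreducible varieties, hence irreducible. The polynomial $\det B_i'$ is nonzero and has smaller degree than $\det B_i$, so it does not vanish identically on $V_I$. On a dense open subset of $V_I$, therefore, the eliminated block is invertible, all $k\times k$ minors of $G$ and $G'$ are nonzero, and $u_i=0$ exactly when $i\in I$.

Let $a$ be such a point, with $|I|\ge2k+1$. If $(v,w)\in\ker S(a)$, the rows in $I$ force $w=0$, and then $v_i=0$ for $i\notin I$. So the kernel consists of the vectors $(v,0)$ with $v$ supported on $I$ and $G'v=0$. It is nonzero since $|I|>k$. Each such $v\ne0$ has at least $k+1$ nonzero entries, since any $k$ columns of $G'$ are independent.

The derivative of $S$ with respect to the loop at $\beta_i$ maps $(v,0)$ to $v_i(e_i,0)$. Choose $k+1$ indices in the support of $v$, and suppose that a linear combination of the corresponding vectors $(e_i,0)$ lies in $\operatorname{im}S(a)$. On the rows in $I$, it then equals $Gw$ for some $w$. It has at least $|I|-k-1\ge k$ zeros on these rows, so $w=0$ and the combination is trivial. With Lemma 5, this proves $\rho_A(a)\ge k+1=s+2$.

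Third, we extract a multiple of many determinants. By the second step and density, the polynomial $f$ of Theorem 7 vanishes on $V_I$ whenever $|I|\ge2k+1$. Choose $I$ maximal for inclusion such that $f$ does not vanish identically on $V_I$. Then $|I|\le2k$.

Take $a\in V_I$ with $f(a)\ne0$. Keep the variables of the blocks $B_i$ with $i\notin I$, and fix all the others to their values in $a$. This gives a nonzero polynomial $g$ with $L(g)\le3T$. By maximality of $I$, it vanishes as soon as $\det B_i=0$ for one $i\notin I$. By Lemma 14, $g$ is thus a multiple of the product of these determinants, of which there are at least $2k$.

Proposition 15 and Lemma 13 now give
$$9T\ \ge\ 2k\log\delta\ \ge\ \tfrac1{12}kM\log D\ =\ \Omega\!\left(n\log\frac n{s+1}\right).\qquad∎$$

By Section 1.3, the same product costs $O(n)$ with $n+O(1)$ extra registers. The constant $c_0$ is very large, so the result is purely asymptotic.

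## 5 Small space in any characteristic

Propositions 10 and 15 use characteristic zero to deal with multiplicities. When $s$ is small we can avoid multiples altogether, because the determinant itself can be read off the program. Circuits in this section may use divisions.

**Theorem 17.** *Let $\mathbb F$ be any infinite field, and suppose that $\det A(a)$ is a nonzero polynomial. If $b\gets A(a)b$ has cost $T$ with $s$ extra registers, then $\det A(a)$ has a circuit of size $O((s+1)^2T)$.*

*Proof.* Let $\nu=N+n$. After discarding unused registers, we may assume that $s\le3T$.

We view the program of Lemma 1 as a sequence of events on a list of *live* values, initially the $\nu$ inputs. We first create $s$ zeros. Each operation then creates its result and deletes the value it overwrites. We finally delete the contents of the extra registers. There are $O(T)$ events, and at most $\nu+s+1$ values are live at any time.

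Let $J$ be the Jacobian matrix of the live values, over $\mathbb F(a,b)$. At the end it is square, with determinant $\pm\det A(a)\ne0$. By the chain rule, it has rank $\nu$ at all times. We maintain a matrix $K$, whose rows form a basis of the left kernel of $J$, and a scalar $\lambda$ such that
$$\det(EJ)=\lambda\det\begin{bmatrix}E\\K\end{bmatrix} \tag{2}$$
for every matrix $E$ with $\nu$ rows and one column per live value. Initially $K$ is empty and $\lambda=1$. At the end $K$ is empty again, so $\lambda=\pm\det A(a)$, with a known sign.

*Creation of $y=y'\circ y''$.* We append a zero column to $K$, then the row that expresses $dy-\gamma'dy'-\gamma''dy''=0$. Its coefficients take $O(1)$ operations. Adding multiples of this row to the rows of $E$ changes neither side of (2). We may thus assume that the new column of $E$ is zero, and (2) still holds with the same $\lambda$.

*Deletion of $y$.* The remaining rows of $J$ still have rank $\nu$, so some row of $K$ is nonzero in the column of $y$. Among those rows, we take the **most recently created** as pivot. We use it to clear that column in the other rows, and then remove the pivot row and the column. Take $E$ to be zero in that column and expand (2) along it. This shows that it suffices to multiply $\lambda$ by the pivot entry, up to sign.

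The choices of pivots depend only on which rational functions are zero, so they are made once, when the circuit is built.

It remains to bound the cost of the eliminations. A row is only ever modified by adding a multiple of a younger row. By induction, a row created at event $t_0$ is supported, at event $t$, on the values involved in the creations between $t_0$ and $t$. There are at most $3(t-t_0+1)$ of these. Using this row as a pivot at event $t$ thus costs $O((s+1)(t-t_0))$, and it ends the life of the row.

At most $s+1$ rows are alive at any time, so the lifetimes $t-t_0$ sum to $O((s+1)T)$. The total size is $O((s+1)^2T)$. Finally, we replace $b$ by constants for which no divisor becomes zero. ∎

**Corollary 18.** *Over any infinite field:*

1. *The over-place dense product with $s$ extra registers costs $\Omega(n^\omega/(s+1)^2)$.*
2. *For large $n$, there is an $n\times n$ pattern with at most $2n$ entries whose determinant requires circuits of size $\Omega(n\log n)$. Its over-place product costs $\Omega(n\log n/(s+1)^2)$.*
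3. *Suppose that $V\gets UV\bmod W$, for $W$ monic of degree $n$ and $U,V$ of degree less than $n$, has cost $T$ with $O(1)$ extra registers, the inputs $U$ and $W$ being restored. Then the resultant of $U$ and $W$ has a circuit of size $O(T)$.*

*Proof.* For the first item, circuits for the determinant have size $\Omega(n^\omega)$ [4], [6, Ch. 16].

For the second item, take the largest block $B$ with $5M\le n$, padded to dimension $n$. By [4, 18], a circuit of size $\sigma$ for a polynomial forces the graph of its gradient, over $\overline{\mathbb F}$, to have degree at most $2^{3\sigma}$. Affine sections and linear projections do not increase the degree.

Fix the variables as in the first step of Proposition 15, with all loops equal to $1$, and keep only the derivatives used there. We obtain the graph of a monomial map whose exponent matrix has determinant $\pm\delta$. The degree of this graph is at least the degree $\delta$ of the corresponding extension of function fields, in any characteristic. So $3\sigma\ge\log\delta=\Omega(n\log n)$.

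For the third item, the determinant of the multiplication by $U$ modulo $W$ is their resultant, up to sign. In each case we conclude with Theorem 17. ∎

## 6 Conclusion

In the model of Dumas and Grenet, accumulating a product and overwriting an operand are different problems. Table 1 summarizes the costs.

**Table 1.** Cost of $b\gets Ab$. The sparse lower bounds are for the patterns constructed above.

| Matrix | $s=n+O(1)$ | $s_0\le s\le n$, characteristic $0$ | constant $s\ge s_0$, any infinite field |
|---|---|---|---|
| Triangular | $\Theta(n^2)$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| Dense | $\Theta(n^2)$ | $\Omega(n^2+(n-s)^\omega)$, $O(n^2+(n-s)^{\omega+\epsilon})$ | $\Omega(n^\omega)$, $O(n^{\omega+\epsilon})$ |
| At most $2n$ entries | $O(n)$ | $\Omega(n\log\frac n{s+1})$ if $n\ge c_0(s+1)$ | $\Omega(n\log n)$ |

Triangular matrices escape Lemma 6 because their spread is always $1$. For a dense matrix, factoring the block that does not fit in the extra space is essentially optimal.

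Three questions remain. The first is whether Theorems 11 and 16 hold for large $s$ in characteristic $p$: the proof of Theorem 7 carries over, but $f$ could be a $p$th power. The second is whether non-algebraic methods do better over a fixed finite field. The third is the true cost of the sparse product, for which we have no matching upper bound.
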